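# The Clip Norm Sets the Exponent for the Last Iterate of DP-SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex losses with a common minimizer, Das et al. (2023) showed that a small clip norm does not harm differentially private SGD (DP-SGD). They recommended clip norms no larger than the minimum per-sample Lipschitz constant. Their guarantee concerns a random iterate, whereas practitioners usually release the last one. We determine the worst-case risk of the last iterate up to logarithmic factors. With clip norm $\tau$ and per-sample Lipschitz constants at most $G$, the optimal rate $\varphi$ of a random iterate becomes $\varphi^{\tau/G}$ for the last iterate. The lower bound holds for every constant learning rate, and no learning-rate schedule restores the rate $\varphi$. We also determine how much averaging is needed to recover that rate. Finally, we show that for a softmax layer the exponent stays above $1/\sqrt2$ at every clip norm.

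## 1. Introduction

DP-SGD (Abadi et al., 2016) minimizes $f=\frac1n\sum_i f_i$ by clipping per-sample gradients to norm $\tau$, averaging them, and adding Gaussian noise proportional to $\tau$. Its accuracy is measured in terms of

$$\varphi:=\frac{\sqrt{\nu d\log(1/\delta)}}{n\varepsilon}<1,$$

where $d$ is the dimension, $(\varepsilon,\delta)$ are the privacy parameters and $\nu$ is an absolute constant.

Suppose the $f_i$ are convex, with Lipschitz constants between $G_{\min}$ and $G$. Das et al. (2023) proved that under *interpolation*, meaning that one point minimizes every $f_i$, the risk is $\mathcal O(\varphi)$ for all $\tau\le G$. The clip norm enters their bound only through a constant factor, which is smallest for $\tau\le G_{\min}$.

Their algorithm returns a uniformly random iterate. Abadi et al. return the last iterate, and the experiments of Das et al. also report the final epochs. Without clipping, this difference costs at most a logarithm. We ask: *is a small clip norm still harmless when the last iterate is released?*

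It is not. Our **main contributions** are as follows; see also Table 1. Write $q=\tau/G$.

**(a)** The last iterate has risk $\mathcal O(\varphi^{q})$ for $q<1$. The average of the last $\gamma T$ out of $T$ iterates has risk $\mathcal O(\varphi\,\gamma^{-\frac{1-q}{1+q}})$ (Theorem 5.1).

**(b)** Both bounds are tight up to logarithms, under exact interpolation and with $\tau=G_{\min}$ (Theorem 5.4). So the largest recommended clip norm has worst-case exponent $G_{\min}/G$. Tuning a constant learning rate does not improve this exponent, and no schedule raises it above $2q/(1+q)$.

**(c)** For a softmax layer with $m$ classes, the exponent is at least $\sqrt{m/(2m-2)}$, however small $\tau$ is (Corollary 5.2).

**Table 1. Risk under interpolation, for fixed $q=\tau/G\in(0,1)$.**

| Reference | Output | Losses | Risk |
|---|---|---|---|
| Das et al. (2023) | Random iterate | Convex | $\mathcal O(\varphi)$ |
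| **This work** | Last iterate | Convex | $\widetilde\Theta(\varphi^{q})$ |
| **This work** | Average of last $\gamma T$ iterates, $\gamma\ge\varphi^{1+q}$ | Convex | $\widetilde\Theta(\varphi\,\gamma^{-\frac{1-q}{1+q}})$ |
| **This work** | Last iterate, any schedule | Convex | $\widetilde\Omega(\varphi^{2q/(1+q)})$ |
| **This work** | Last iterate | Softmax | $\mathcal O(\varphi^{\max\{q,1/\sqrt2\}})$ |

## 2. Related Work

**Clipping:** Chen et al. (2020) and Koloskova et al. (2023) study the bias that clipping causes when the samples disagree. Under interpolation, the common minimizer remains a fixed point of the clipped dynamics, so the effect studied here is different. Song et al. (2021) show that clipping a scalar generalized linear model amounts to minimizing a Huberized convex loss, and that this fails for multiclass softmax. Our softmax surrogate adapts their construction. Asi et al. (2024) show that clipped steps need not be contractive.

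**Private Optimization under Interpolation:** The closest work is Das et al. (2023). Asi et al. (2022) study minimax rates under interpolation, using Lipschitz extensions in place of clipping. Neither analyzes the last iterate of clipped DP-SGD.

**Last-Iterate Convergence:** For unbiased subgradients, the last iterate loses a logarithm (Shamir & Zhang, 2013; Harvey et al., 2019), which suitable schedules remove (Jain et al., 2019; Zamani & Glineur, 2023). Our upper bound uses the moving comparator of Zamani and Glineur, extended to stochastic gradients by Liu & Zhou (2024). For unclipped smooth SGD, Attia et al. (2025) and Garrigos et al. (2025) run that argument with unequal coefficients and obtain upper bounds whose exponent depends on the step size. We use the same device.

The main new ingredient is the lower bound. It specifies a trajectory through its Gram matrix, as in performance estimation (Drori & Teboulle, 2014). It also uses a maximum of coordinates as a clock, following Nemirovski & Yudin (1983). To our knowledge, no earlier last-iterate bound has an exponent determined by the clip norm.

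## 3. Preliminaries

**Notation:** Norms are Euclidean, $\nabla$ denotes a subgradient where needed, and $\mathrm{clip}(\mathbf z,\tau)=\mathbf z\min(1,\tau/\|\mathbf z\|)$. A tilde hides powers of $\log(1/\varphi)$. Implicit constants may depend on $q$.

**Problem Setting and DP-SGD:** Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex. Each $f_i$ is convex and $G_i$-Lipschitz, with $G_i\le G$. It is also nonnegative, which we arrange by subtracting its infimum. We take $0<\tau\le G$.

At step $t=0,\dots,T-1$, each sample joins the batch $\mathcal S_t$ independently with probability $b/n$, where $b\ge1$. The update is

$$\mathbf g_t=\frac1b\sum_{i\in\mathcal S_t}\mathrm{clip}(\nabla f_i(\mathbf w_t),\tau)+\boldsymbol\zeta_t,\qquad \mathbf w_{t+1}=\Pi_{\mathcal W}(\mathbf w_t-\eta_t\mathbf g_t),$$

where $\boldsymbol\zeta_t\sim\mathcal N(0,\frac{T\varphi^2\tau^2}{d}I_d)$. This is $(\varepsilon,\delta)$-DP when $\varepsilon$ is at most a suitable constant times $b^2T/n^2$ (Abadi et al., 2016). Our proofs use only the stated noise variance. The learning rates $\eta_t>0$ are fixed in advance.

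**Definition 3.1 (Optimization Risk).** For a random output $\mathbf w$, let $\mathrm{OR}(\mathbf w):=\mathbb E f(\mathbf w)-\inf_{\mathcal W}f$.

**Assumption 3.2 (Interpolation).** Some $\mathbf w^*\in\mathcal W$ satisfies $\|\mathbf w_0-\mathbf w^*\|\le D$ and $f(\mathbf w^*)\le\tau D\varphi$. Interpolation is *exact* if $f(\mathbf w^*)=0$.

## 4. Clipping as Reweighting

Clipping gives each sample a weight that depends on the current point. Our bounds depend on how much these weights can vary.

**Assumption 4.1 (Weights in $[q,1]$).** For some $q\in(0,1]$, there are convex functions $\tilde f_i$ with $\frac{\tau}{qG}f_i\le\tilde f_i\le f_i$ such that, for all $\mathbf w\in\mathcal W$,

$$\mathrm{clip}(\nabla f_i(\mathbf w),\tau)=c_i(\mathbf w)\,\nabla\tilde f_i(\mathbf w)\quad\text{with }c_i(\mathbf w)\in[q,1].$$

**General convex losses:** The assumption always holds with $q=\tau/G$ and $\tilde f_i=f_i$.

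**Softmax regression:** With $m$ classes and $G_i=\sqrt2\|\mathbf x_i\|$, it holds with $q=\max\{\tau/G,\,q_m\}$, where $q_m:=\sqrt{m/(2m-2)}$. See Appendix A.

## 5. Convergence of the Last Iterate under Interpolation

### 5.1 Upper Bound

**Theorem 5.1 (Last Iterate and Short Averages).** Suppose Assumptions 3.2 and 4.1 hold. Take $T\ge\varphi^{-2}$ and $\eta_t=D/(\tau T\varphi)$. Let $\Lambda=\min\{\frac{1+q}{1-q},\,1+2\ln\frac1\varphi\}$. Then

$$\mathrm{OR}(\mathbf w_T)\le18\,\Lambda\, GD\,\varphi^{q}.$$

Moreover, let $\bar{\mathbf w}$ be the average of the last $H=\gamma T$ iterates, where $\varphi^{1+q}\le\gamma\le1$. Then

$$\mathrm{OR}(\bar{\mathbf w})\le15\,\Lambda\, GD\,\varphi\,\gamma^{-\frac{1-q}{1+q}}.$$

**Corollary 5.2 (Softmax Layer).** For softmax regression under Assumption 3.2, these parameters give $\mathrm{OR}(\mathbf w_T)=\widetilde{\mathcal O}(GD\varphi^{q_m})$ for every $\tau\le G$. Here $q_2=1$, and $q_m>1/\sqrt2$ for all $m$.

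**Remark 5.3 (Comparison with Prior Results).** For fixed $q<1$, taking $\gamma=1$ gives the rate of Das et al. (2023). Taking $q=1$ gives the logarithmic last-iterate overhead of Shamir & Zhang (2013).

### 5.2 Lower Bound

**Theorem 5.4 (Lower Bound).** Fix $q\in(0,1)$, and let $\tau=qG$ and $\mathcal W=\mathbb R^d$. There are $c_q,\varphi_q>0$ with the following property. Fix $\varphi\le\varphi_q$, $D>0$, $T\ge1$ and the learning rates, and put $A=\frac\tau D\sum_{t<T}\eta_t$. For all sufficiently large $d$, $n$ and $b$, with $\varphi$ held fixed, each bound below holds on some dataset of convex $G$-Lipschitz losses satisfying exact interpolation.

1. For every schedule,
$$\mathrm{OR}(\mathbf w_T)\ge c_qGD\,(A+2)^{-q}/\ln^{12}(A+2).$$
2. For every constant learning rate,
$$\mathrm{OR}(\mathbf w_T)\ge c_qGD\,\varphi^{q}/\ln^{12}(1/\varphi).$$
3. With the parameters of Theorem 5.1 and $\varphi^{1+q}\le\gamma\le1$,
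$$\mathrm{OR}(\bar{\mathbf w})\ge c_qGD\,\varphi\,\gamma^{-\frac{1-q}{1+q}}/\ln^{12}(1/\varphi).$$
4. For every schedule,
$$\mathrm{OR}(\mathbf w_T)\ge c_qGD\,\varphi^{2q/(1+q)}/\ln^{12}(1/\varphi).$$

In parts 1–3, the smallest per-sample Lipschitz constant equals $\tau$.

**Remark 5.5 (Decaying Learning Rates).** The proof of part 4 shows that a schedule needs $A=\mathcal O(1/\varphi)$ to achieve risk $\mathcal O(\varphi)$, even on losses that are never clipped. By part 1, every such schedule has worst-case last-iterate risk $\widetilde\Omega(\varphi^q)$ with clipping.

**Remark 5.6 (Heavy-Tailed Lipschitz Constants).** A moment bound gives no polynomial last-iterate rate at a fixed clip norm and a constant learning rate. Given $k$ and $q$, let the dataset of part 2 make up a fixed rational fraction $\theta\le q^k$ of the samples, and give the others zero loss. Then $\frac1n\sum_iG_i^k\le\tau^k$. The algorithm coincides with DP-SGD on the hard samples alone, with parameters $\theta\eta$ and $\varphi/\theta$. Its risk is therefore $\widetilde\Omega(\varphi^q)$, and $q>0$ was arbitrary.

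**Regarding the proof of Theorem 5.4:** The iterate moves along edges of a simplex, and at each vertex a different group of samples carries all the loss. The group about to receive the loss is clipped the most. The reweighted objective can therefore decrease along an edge while the true objective increases. Successive edges are crossed in geometrically shorter times, so the growth barely affects a random iterate. Such a simplex exists if a certain Toeplitz matrix is positive definite, and this condition yields the exponent $q$.

## 6. Limitations

The hard losses are nonsmooth and depend on the schedule. The dimension and batch size must be large relative to $T$. These are worst-case results, and we report no experiments. We have not optimized the logarithms. For the best nonconstant schedule, we only locate the exponent in $[q,\,2q/(1+q)]$. We do not know whether the softmax exponent $q_m$ is tight for $m\ge3$.

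## 7. Conclusion

Under interpolation, the clip norm changes a constant factor in the bound for a random iterate of DP-SGD, but changes the exponent for the last iterate. For general convex losses, a small clip norm should therefore be paired with averaging over a constant fraction of the run.

# Appendix

## A. Softmax Regression Satisfies Assumption 4.1

By Section 4, we may assume $\tau/G\le q_m$. Write the cross-entropy loss as $f_i=\ln(1+e^{s_i})$, where

$$s_i(\mathbf w)=\ln\sum_{j\ne y_i}\exp\langle\mathbf w^{(j)}-\mathbf w^{(y_i)},\mathbf x_i\rangle$$

is convex. We have $\|\nabla s_i\|^2=(1+\|\boldsymbol\pi\|^2)\|\mathbf x_i\|^2$ for a probability vector $\boldsymbol\pi$ on $m-1$ classes. Hence $\|\nabla s_i\|\in[q_mG_i,\,G_i]$.

Let $S(u)=1/(1+e^{-u})$ and define

$$\tilde f_i(\mathbf w)=\int_{-\infty}^{s_i(\mathbf w)}\min\Big\{S(u),\frac{\tau}{q_mG_i}\Big\}\,du.$$

This is a convex increasing function of $s_i$, so it is convex. The integrand lies between $\frac{\tau}{q_mG}S(u)$ and $S(u)$, so $\frac{\tau}{q_mG}f_i\le\tilde f_i\le f_i$. The clipped gradient is $\min\{S(s_i),\tau/\|\nabla s_i\|\}\nabla s_i$. This equals $\nabla\tilde f_i$ times a number in $[q_m,1]$. ∎

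## B. Proof of Theorem 5.1

Let $\mathbb E_t$ denote expectation given the past, and put $\tilde f=\frac1n\sum_i\tilde f_i$. For the analysis only, run one extra step. We have $\|\mathbb E_t\mathbf g_t\|\le\tau$ and

$$\eta^2\,\mathbb E_t\|\mathbf g_t\|^2\le\eta^2\tau^2(1+1/b+T\varphi^2)\le3D^2/T.\tag{1}$$

Each $\tilde f_i$ is convex and nonnegative. So for every $\mathbf z\in\mathcal W$ determined by the past,

$$\langle\mathbb E_t\mathbf g_t,\mathbf w_t-\mathbf z\rangle\ge\frac1n\sum_ic_i(\mathbf w_t)\big(\tilde f_i(\mathbf w_t)-\tilde f_i(\mathbf z)\big)\ge q\tilde f(\mathbf w_t)-\tilde f(\mathbf z).\tag{2}$$

**A moving comparator.** Let $p=q/(1+q)\le1/2$. For $0\le t\le T$, define

$$\beta_t=\min\Big\{1,\frac{H+1}{T+1-t}\Big\}^{p},\qquad B_t=\sum_{s=t}^T\beta_s,\qquad \beta_t\mathbf z_t=\beta_0\mathbf w^*+\sum_{s=1}^t(\beta_s-\beta_{s-1})\mathbf w_s.$$

Then $\mathbf z_t$ is a convex combination of $\mathbf w^*,\mathbf w_1,\dots,\mathbf w_t$, and

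$$\beta_t(\mathbf w_t-\mathbf z_t)=\beta_{t-1}(\mathbf w_t-\mathbf z_{t-1}).\tag{3}$$

By (1), (2) and nonexpansiveness of the projection,

$$2\eta\,\mathbb E\big[q\tilde f(\mathbf w_t)-\tilde f(\mathbf z_t)\big]\le\mathbb E\|\mathbf w_t-\mathbf z_t\|^2-\mathbb E\|\mathbf w_{t+1}-\mathbf z_t\|^2+3D^2/T.$$

Multiply by $\beta_t^2$ and sum over $0\le t\le T$. The distances telescope by (3). Apply Jensen's inequality to $\tilde f(\mathbf z_t)$, write $L_t=\mathbb E\tilde f(\mathbf w_t)$, and drop the nonnegative $L_0$ term. This gives

$$\sum_{t=1}^T\big[q\beta_t^2-(\beta_t-\beta_{t-1})B_t\big]L_t\le\frac{D^2}{2\eta}\Big(\beta_0^2+\frac3T\sum_{t=0}^T\beta_t^2\Big)+\beta_0B_0\,\tau D\varphi.\tag{4}$$

**The left side.** Put $k=T+1-t$. If $k\le H$, then $\beta_t=\beta_{t-1}=1$ and the bracket equals $q$. If $k>H$, then

$$\beta_t-\beta_{t-1}\le\frac{p\beta_t}k,\qquad B_t\le\sum_{l=1}^k\Big(\frac{H+1}l\Big)^p\le\frac{k\beta_t}{1-p}.$$

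Since $p/(1-p)=q$, the bracket is nonnegative. So the left side of (4) is at least $q\sum_{t>T-H}L_t$.

**The right side.** We have $\beta_0^2\le2\gamma^{2p}$ and $B_0\le4T\beta_0$. We also have

$$\sum_{t=0}^T\beta_t^2\le\Lambda(T+1)\beta_0^2.$$

Indeed, comparison with an integral gives this with $1/(1-2p)=\frac{1+q}{1-q}$ in place of $\Lambda$. For the logarithmic bound, let $y_k=\min\{1,(H+1)/k\}$. Then $y_k^{2p}\le y_k\,y_{T+1}^{2p-1}$ and $\sum_ky_k\le(H+1)\ln(e/\gamma)$, where $\gamma\ge\varphi^2$.

Since $D^2/\eta=T\tau D\varphi$, the right side of (4) is at most $(7\Lambda+8)\gamma^{2p}T\tau D\varphi$. Using $q\tilde f\ge(\tau/G)f$, we obtain

$$\frac1H\sum_{t=T-H+1}^T\mathbb Ef(\mathbf w_t)\le15\Lambda GD\varphi\,\gamma^{-\frac{1-q}{1+q}}.\tag{5}$$

Jensen's inequality proves the claim for $\bar{\mathbf w}$.

**The last iterate.** Take $H=\lceil T\varphi^{1+q}\rceil$, so that (5) is at most $15\Lambda GD\varphi^q$. Fix $t>T-H$ and let $r_k^2=\mathbb E\|\mathbf w_{t+k}-\mathbf w_t\|^2$. By (1),

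$$r_{k+1}^2\le r_k^2+2\eta\tau r_k+3D^2/T.$$

Induction gives $r_k\le k\eta\tau+D\sqrt{3k/T}$. For $k=T-t\le T\varphi^{1+q}$, this is at most $3D\varphi^q$. Thus $\mathbb Ef(\mathbf w_T)\le\mathbb Ef(\mathbf w_t)+3GD\varphi^q$. Averaging over $t>T-H$ finishes the proof. ∎

## C. Some Useful Lemmas

For the lower bound, rescale so that $\tau=D=1$ and $G=1/q$. Write $U_t=\sum_{s=t}^{T-1}\eta_s$, so that $A=U_0$ and $U_T=0$. Since the losses can be translated, we may choose the initial point.

We first reduce the problem to the design of a deterministic trajectory.

**Definition C.1 (Script).** A *script with slack* $\kappa\ge0$ consists of points $\mathbf p_0,\dots,\mathbf p_T$ in a Euclidean space, together with affine functions $\ell_{i,t}$ and weights $c_{i,t}\in[q,1]$. Here $i$ ranges over $N$ indices and $0\le t\le T$. We require:

- **(S1)** $\|\mathbf p_0\|\le1/2$ and $\|\nabla\ell_{i,t}\|\le1/2$.
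- **(S2)** $\mathbf p_{t+1}=\mathbf p_t-\frac{\eta_t}N\sum_ic_{i,t}\nabla\ell_{i,t}$ for $t<T$.
- **(S3)** $\ell_{i,t}(\mathbf p_t)\ge\max\{0,\ell_{i,s}(\mathbf p_t)\}$ for all $i,s,t$.
- **(S4)** $\ell_{i,t}(\mathbf 0)\le\kappa$.

Its *value* is $\frac1N\sum_i\ell_{i,T}(\mathbf p_T)$.

**Lemma C.2 (DP-SGD Follows Any Script).** Take a script with slack $\kappa$. Suppose either that $\kappa=0$, or that $\eta_t\equiv\eta\le1$ and $\kappa\le\frac14\min\{1,A\varphi^2\}$. Then there are exactly interpolating datasets of convex $G$-Lipschitz losses such that, with probability tending to one as $d,n,b\to\infty$, $f(\mathbf w_T)$ is at least the value of the script.

If $\kappa=0$, then likewise $f(\bar{\mathbf w})\ge\frac1N\sum_i\ell_{i,T}(\bar{\mathbf p})$, where $\bar{\mathbf p}$ is the corresponding average of the $\mathbf p_t$. If some index $i$ has all its weights equal to $1$, then $G_{\min}=1$.

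*Proof.* **Coordinates.** The losses depend on four blocks of $\mathbf w$:

- $\mathbf p$ follows the script.
- $\mathbf u=(u_0,\dots,u_T)$ acts as a clock.
- A scalar $y$ is used to adjust gradient norms.
- $\mathbf r$ is present only if $\kappa>0$. It has dimension $\lfloor\vartheta d\rfloor$, where $\vartheta=2\kappa(1-2\kappa\eta)/(A\varphi^2)\in(0,1/2]$.

Put $\eta_T=1$. Choose $\chi\in(0,1/2]$ with $\chi^2\sum_{t\le T}\eta_t^2\le1/4$. Choose offsets satisfying $\chi^2\min_t\eta_t\ge\omega_0>\dots>\omega_T>0$.

**Losses.** Define

$$P^\pm_{i,t}(\mathbf w)=\ell_{i,t}(\mathbf p)+\omega_t+\frac{\chi(u_t-\chi\eta_t)+2\kappa(\|\mathbf r\|-\frac12)\pm e_{i,t}\,y}{c_{i,t}},\qquad f_i^\pm=\max\Big\{0,\max_tP_{i,t}^\pm\Big\}.$$

Here $e_{i,t}$ solves

$$c_{i,t}^2\|\nabla\ell_{i,t}\|^2+\chi^2+4\kappa^2+e_{i,t}^2=1.$$

A solution exists because each of the first three terms is at most $1/4$. Divide the $n$ samples as evenly as possible among these $2N$ losses.

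Each piece $P^\pm_{i,t}$ is convex, with gradient norm $1/c_{i,t}\in[1,G]$. So clipping multiplies its gradient by exactly $c_{i,t}$. By (S4), every piece is nonpositive at the origin, so all losses vanish there.

**Trajectory.** The *intended state at time $t$* has $\mathbf p=\mathbf p_t$, $y=0$ and $\|\mathbf r\|=1/2$. Its clock has $u_s=0$ for $s<t$ and $u_s=\chi\eta_s$ for $s\ge t$. Start in the intended state at time $0$, which has norm at most $1$.

In the intended state at time $t$, piece $t$ has value $\ell_{i,t}(\mathbf p_t)+\omega_t>0$. By (S3), a piece $s>t$ has value at most $\ell_{i,t}(\mathbf p_t)+\omega_s$, and a piece $s<t$ has value at most $\ell_{i,t}(\mathbf p_t)$. So piece $t$ is the unique maximum, with a margin independent of $d,n,b$.

We show by induction that $(\mathbf p,\mathbf u,y,\|\mathbf r\|)$ at time $t$ converges in probability to its intended value. If this holds at time $t$, then with probability tending to one every loss uses piece $t$. Each loss appears $b(\frac1{2N}+o(1))$ times in the batch, and the noise in any fixed number of coordinates tends to zero. Up to vanishing errors, $\mathbf p$ therefore moves by (S2), $u_t$ drops to zero, and the two signs cancel in $y$. For the last block,

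$$\|\mathbf r_{t+1}\|^2\longrightarrow(\tfrac12-2\kappa\eta)^2+\eta^2T\varphi^2\vartheta=\tfrac14.$$

This completes the induction.

Finally, $f_i^\pm\ge P_{i,T}^\pm$, and in every intended state $P_{i,T}^\pm=\ell_{i,T}(\mathbf p)+\omega_T$. This proves the claim for $\mathbf w_T$. When $\kappa=0$, piece $T$ is affine, which proves the claim for $\bar{\mathbf w}$. The claim about $G_{\min}$ follows from the gradient norms above. ∎

**Lemma C.3 (Two Simple Scripts).** There are scripts with slack zero and all weights $1$ whose values are at least **(a)** $1/(16(A+1))$, and **(b)** $\eta_t^2/(16U_t)$ for any chosen $t<T$.

*Proof.* Work in one dimension with $N=1$.

For (a), take $p_0=1/2$ and $\ell_s(p)=p/(4(A+1))$ for all $s$. Then every $p_s\ge1/4$.

For (b), take $p_0=0$. Let $\ell_s=0$ for $s<t$, let $\ell_t(p)=-p/2$, and let $\ell_s(p)=\eta_tp/(4U_t)$ for $s>t$. Then $p_s=0$ for $s\le t$, and $p_s\ge\eta_t/4$ for $s>t$.

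In both cases (S1)–(S4) and the value bound follow. ∎

We now construct the simplex. Let $B$ be sufficiently large in terms of $q$, and set

$$\xi=\frac1{\ln B},\qquad q_1=(1+\xi)q,\qquad q_2=q+7\xi<1,\qquad K=\lfloor\xi^{-2}\ln(\xi^8B)\rfloor\le\xi^{-3}.$$

(The numbers $q_1,q_2$ are unrelated to the softmax exponent $q_m$.) For $0\le j\le K$, define durations and loss levels by

$$h_j=h_0e^{-(1+q_2)\xi^2j},\qquad F_j=F_0e^{(1-q_2)\xi^2j}.$$

Choose $h_0$ so that $(1+\xi/2)\sum_{j=1}^Kh_j=B$. Set $F_0=\xi^6/h_0$ and $F_{-1}=0$. Since $e^{\xi^2K}=\Theta(\xi^8B)$ and $B^{-q_2}=e^{-7}B^{-q}$, we have

$$h_0=\Theta(\xi^2B),\quad F_0=\Theta(\xi^4/B),\quad\sqrt{F_K/h_K}=\Theta(\xi^9),\quad F_K=\Omega(\xi^{12}B^{-q}).\tag{6}$$

**Lemma C.4 (The Simplex).** There is a basis $\mathbf v_0,\dots,\mathbf v_K$ of $\mathbb R^{K+1}$ with the following properties. Put $\mathbf v_{-1}=\mathbf 0$ and $\mathbf a_j=(\mathbf v_{j-1}-\mathbf v_j)/h_j$ for $1\le j\le K$. Let $\pi_i$ be the linear functional with $\pi_i(\mathbf v_s)=\mathbb 1[i=s]$. Then:

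- **(a)** $\|\mathbf v_0\|\le1/2$.
- **(b)** $\langle\mathbf a_j,\mathbf v_s-\mathbf v_j\rangle\le F_s-q_1F_j$ for $1\le j\le K$ and $-1\le s\le K$.
- **(c)** $\|\mathbf a_j\|$ and $\|F_i\nabla\pi_i\|$ are $\mathcal O(\xi^{15/2})$.

*Proof.* We prescribe the Gram matrix $M$ of the increments $\mathbf d_j=\mathbf v_j-\mathbf v_{j-1}$, $0\le j\le K$. It is symmetric, with $M_{00}=\xi$. For $1\le l\le j\le K$, set

$$M_{j0}=-h_jF_0,\qquad M_{jl}=h_j\Big[(1-q_1)\,\xi(1-\xi)^{j-l}F_j-(F_l-F_{l-1})\Big].$$

**Positive definiteness.** Let $\widehat M_{jl}=M_{jl}/\sqrt{h_jF_jh_lF_l}$. For $j,l\ge1$, this is the Toeplitz matrix $C_1r_1^{|j-l|}-C_2r_2^{|j-l|}$, where

$$C_1=(1-q_1)\xi,\quad r_1=(1-\xi)e^{-q_2\xi^2},\qquad C_2=1-e^{-(1-q_2)\xi^2},\quad r_2=e^{-\xi^2}>r_1.$$

Its eigenvalues are at least the minimum of its symbol $C_1Q_{r_1}-C_2Q_{r_2}$, where

$$Q_r(x)=\sum_{k\in\mathbb Z}r^{|k|}e^{\mathrm ikx}=\frac{1-r^2}{(1-r)^2+4r\sin^2(x/2)}.$$

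We have $\xi\le1-r_1\le\xi+\xi^2$ and $Q_{r_2}(0)\le1+2\xi^{-2}$. Therefore

$$C_1Q_{r_1}(0)\ge(1-q_1)(2-3\xi)\ge2(1-q)-5\xi,\qquad C_2Q_{r_2}(0)\le2(1-q_2)+\xi.$$

So the symbol at $x=0$ is at least $8\xi$. The ratio $Q_r(x)/Q_r(0)$ is nonincreasing in $r$, and is at least $(\frac{1-r}{1+r})^2$. Hence, for every $x$,

$$C_1Q_{r_1}(x)-C_2Q_{r_2}(x)\ge8\xi\,\frac{Q_{r_1}(x)}{Q_{r_1}(0)}\ge2\xi^3.$$

The remaining entries are $\widehat M_{00}=\xi^{-5}$ and $\widehat M_{j0}=-e^{-\xi^2j}$, so $\sum_{j\ge1}\widehat M_{j0}^2\le1/(2\xi^2)$. The quadratic form of $\widehat M$ at $(z_0,\mathbf z)$ is thus at least

$$\xi^{-5}z_0^2-\sqrt2\,\xi^{-1}|z_0|\|\mathbf z\|+2\xi^3\|\mathbf z\|^2\ge\tfrac12\xi^{-5}z_0^2+\xi^3\|\mathbf z\|^2.$$

It follows that $\widehat M\succeq\xi^3I$. So linearly independent vectors $\mathbf d_j$ with Gram matrix $M$ exist. Property (a) holds because $\|\mathbf v_0\|^2=\xi$.

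**Property (b).** For $0\le s\le j$,

$$\langle\mathbf a_j,\mathbf v_s-\mathbf v_j\rangle=\frac1{h_j}\sum_{l=s+1}^jM_{jl}=(1-q_1)\big(1-(1-\xi)^{j-s}\big)F_j-(F_j-F_s)\le F_s-q_1F_j.$$

Passing from $s=0$ to $s=-1$ lowers both sides by $F_0$. For $s>j$, the $h_l$ decrease and the increments $F_l-F_{l-1}$, $l\ge1$, increase. Hence

$$\langle\mathbf a_j,\mathbf v_s-\mathbf v_j\rangle=-\frac1{h_j}\sum_{l=j+1}^sM_{lj}\le(s-j)(F_j-F_{j-1})\le F_s-F_j.$$

**Property (c).** Since $M_{jj}\le h_jF_j$ for $j\ge1$, we have $\|\mathbf a_j\|\le\sqrt{F_j/h_j}$.

Next write $\mathbf p=\sum_jz_j\mathbf d_j$. Then $\pi_i(\mathbf p)=z_i-z_{i+1}$, with $z_{K+1}=0$. Also $\|\mathbf p\|^2\ge\xi^3h_jF_jz_j^2$ for every $j$. Thus $\|F_i\nabla\pi_i\|\le3\xi^{-3/2}\sqrt{F_i/h_i}$. The ratio $F_j/h_j$ increases with $j$, so (6) gives (c). ∎

## D. Proof of Theorem 5.4

Suppose that $B=U_{t_0}$ is sufficiently large for some $t_0$. We build a script of value $\Omega(\xi^{12}B^{-q})$ that waits until time $t_0$ and then follows the simplex.

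**Dividing the steps into phases.** Let $V_j=(1+\xi/2)\sum_{l>j}h_l$. Let $t_j$ be the largest $t\le T$ with $U_t\ge V_j$. This agrees with the given $t_0$, and $t_K=T$. For $0<j<K$, we have $0\le U_{t_j}-V_j<\eta_{t_j}$.

Suppose first that $\eta_{t_j}>\xi h_{j+1}/2$ for some $0<j<K$. Since $V_j=\mathcal O(h_{j+1}/\xi^2)$, we get $U_{t_j}=\mathcal O(\eta_{t_j}/\xi^3)$. Lemma C.3(b) then gives a script of value $\Omega(\xi^4h_K)$, which is $\Omega(F_K)$ by (6). In this case we use that script.

Otherwise, phase $j$ consists of the steps $t_{j-1}\le t<t_j$, and its duration satisfies

$$h_j':=U_{t_{j-1}}-U_{t_j}\in[h_j,\,(1+\xi)h_j].$$

Put $\rho_j=h_j/h_j'$.

**Weights.** For phase $j$, define

$$c^{(j)}_j=q_1,\qquad c^{(j)}_{j-1}=\frac{h_j\|\mathbf a_j\|^2+q_1F_j}{F_{j-1}},\qquad c_i^{(j)}=1\ \text{ for all other }i.$$

Note that $h_j\|\mathbf a_j\|^2=\langle\mathbf a_j,\mathbf v_{j-1}-\mathbf v_j\rangle$. So $c^{(j)}_{j-1}\le1$ by Lemma C.4(b). Also $c^{(j)}_{j-1}\ge q_1$, because $F_j\ge F_{j-1}$. Consequently every $\rho_jc_i^{(j)}$ lies in $[q,1]$.

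**Walls.** One further loss will keep the iterate on the right edge. Define the affine functions

$$W_j(\mathbf p)=\langle\mathbf a_j,\mathbf p-\mathbf v_j\rangle+q_1F_j-\sum_{i=0}^Kc_i^{(j)}F_i\pi_i(\mathbf p),\qquad W_0(\mathbf p)=F_0-\sum_{i=0}^KF_i\pi_i(\mathbf p).$$

For $j\ge1$, the choice of weights makes $W_j$ vanish at $\mathbf v_{j-1}$ and $\mathbf v_j$. By Lemma C.4(b), it is nonpositive at the other vertices and at the origin. The function $W_0$ vanishes at $\mathbf v_0$, is nonpositive at $\mathbf v_1,\dots,\mathbf v_K$, and equals $F_0$ at the origin.

**The script.** Take $N=K+2$, with indices $0,\dots,K$ and one wall index. Start at $\mathbf p_0=\mathbf v_0$. For $0\le i\le K$, set $\ell_{i,t}=NF_i\pi_i$ at all times. The wall index always has weight $1$. The remaining choices are:

| Time | Weight of index $i\le K$ | Wall function |
|---|---|---|
| $t<t_0$ | $1$ | $NW_0$ |
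| Phase $j$ | $\rho_jc_i^{(j)}$ | $N\rho_jW_j$ |
| $t=T$ | $1$ | $0$ |

The weighted average gradient is zero before $t_0$, and equals $\rho_j\mathbf a_j$ in phase $j$. So (S2) keeps the point at $\mathbf v_0$ until $t_0$. It then moves the point along the segment from $\mathbf v_{j-1}$ to $\mathbf v_j$ during phase $j$.

On this path, each $\pi_i$ is nonnegative, the current wall function is zero, and all wall functions are nonpositive. This proves (S3).

By Lemma C.4, $\|\mathbf p_0\|\le1/2$ and every gradient has norm $\mathcal O(N^2\xi^{15/2})=\mathcal O(\xi^{3/2})$. This proves (S1).

Condition (S4) holds with $\kappa=0$ if $t_0=0$, and with $\kappa=NF_0=\mathcal O(\xi/B)$ otherwise.

The value of the script is $F_K=\Omega(\xi^{12}B^{-q})$.

**Part 1.** If $A$ is below a constant depending on $q$, use Lemma C.3(a). Otherwise use the construction above with $t_0=0$ and $B=A$. The slack is zero in both cases, so Lemma C.2 applies.

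**Part 2.** If $A\le1/\varphi$, use part 1. If $\eta>1$, use Lemma C.3(b) with $t=T-1$. In the remaining case, choose $t_0$ so that $B=U_{t_0}\in[1/\varphi-1,\,1/\varphi]$. The slack is $\mathcal O(\xi\varphi)$. For small $\varphi$ this is at most $\frac14\min\{1,A\varphi^2\}$, because $A\varphi^2>\varphi$. So Lemma C.2 applies.

**Part 3.** Here $B=A=1/\varphi$ and $\eta\le\varphi$. By (6), $\xi h_K=\Omega(\xi^{-5}\varphi^q)$, so the large-step case does not occur for small $\varphi$. The function $\frac1N\sum_i\ell_{i,T}=\sum_iF_i\pi_i$ is linear. By Lemma C.2, it suffices to bound it from below at each $\mathbf p_t$ in the averaging window. These times satisfy $U_t\le\gamma B$.

If $t$ lies in phase $j<K$, then $h_{j+1}\le U_t\le\gamma B$. The function is then at least

$$F_{j-1}=\Omega\Big(F_0\big(\tfrac{h_0}{\gamma B}\big)^{\frac{1-q_2}{1+q_2}}\Big)=\Omega\Big(\xi^6\varphi\,\gamma^{-\frac{1-q}{1+q}}\Big).$$

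The last step uses $q_2-q=7\xi$ and $\ln(1/\gamma)\le2/\xi$.

If $t$ lies in phase $K$, or $t=T$, the function is at least $F_{K-1}=\Omega(\xi^{12}\varphi^q)$. This suffices because $\gamma\ge\varphi^{1+q}$ implies $\varphi\,\gamma^{-\frac{1-q}{1+q}}\le\varphi^q$.

**Part 4.** If $A\le\varphi^{-2/(1+q)}$, use part 1. Otherwise take $f_i(\mathbf w)=\frac\varphi2\|\mathbf w\|$ for all $i$, and $\mathbf w_0=\mathbf 0$. These losses are never clipped, and

$$\mathbb E\|\mathbf w_T\|\ge\mathbb E\Big\|\sum_t\eta_t\boldsymbol\zeta_t\Big\|-\frac{A\varphi}2.$$

As $d\to\infty$, the first term tends to $\varphi\sqrt{T\sum_t\eta_t^2}$, which is at least $A\varphi$ by Cauchy–Schwarz. So for large $d$,

$$\mathrm{OR}(\mathbf w_T)\ge A\varphi^2/8\ge\varphi^{2q/(1+q)}/8.\qquad∎$$
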